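# IMPORTANCE WEIGHTED SUMS WITH AND WITHOUT A CLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial information, the exponential weight algorithm plays a function of the sum $Z_m$ of the unbiased importance weighted payoffs. We allow this function to be arbitrary and ask how small the expected positive part of the average regret can be against adaptive processes. The number of components is fixed and the horizon $n$ is known. If the same function is used at every stage, the optimal order is $n^{-1/3}$, which exponential weights already achieve. If the function may depend on the stage, the optimal order is $n^{-2/5}$, up to logarithmic factors. Thus a clock improves the exponent, but no function of $(m,Z_m)$ reaches the minimax order $n^{-1/2}$.

## 1. Presentation

Sorin (2009, Section 5.1) derives from a continuous time argument a bound of order $n^{-1/3}$ for the exponential weight algorithm with partial information. In his Section 6 he classifies procedures by their state variable and by whether they need to know the current stage. We keep his state variable and determine the best exponent that it allows, with and without knowledge of the stage.

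There are $K\ge2$ components. At stage $m$ a vector $X_m\in[0,1]^K$ is selected, possibly at random and as a function of the past history. The predictor draws $k_m$ with law $p_m\in\Delta(K)$, independently of $X_m$ given the past, and observes only $x_m=X_m^{k_m}$. Let

$$\hat X_m^k=\frac{x_m}{p_m^k}\mathbf 1_{\{k_m=k\}},\qquad Z_m=\sum_{\ell=1}^m\hat X_\ell,\qquad \rho_m^k=\sum_{\ell=1}^m(X_\ell^k-x_\ell).$$

**Definition**

A *rule* for the horizon $n$ is a sequence $f=(f_1,\dots,f_n)$ of measurable maps from $\mathbb R_+^K$ to the relative interior of $\Delta(K)$. It plays $p_m=f_m(Z_{m-1})$. It is *stationary* if $f_1=\dots=f_n$; the common map may depend on $n$. Its error is

$$e_n(f)=\sup_{\{X_m\}}\ \frac1n\,E\max_k(\rho_n^k)^+ .$$

No continuity, monotonicity or symmetry is required. Regularized leaders, perturbed leaders and smooth fictitious play, run on $Z_m$ with positive probabilities and any deterministic sequence of parameters, are all rules.

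**Theorem 1.1.** *There is an absolute constant $c>0$ and, for each $K\ge2$, there are constants $C_K,n_K$ such that for $n\ge n_K$:*

$$c\,n^{-1/3}\ \le\ \inf_{f\ \mathrm{stationary}}e_n(f)\ \le\ C_K\,n^{-1/3},\tag{a}$$

$$c\,n^{-2/5}(\log n)^{-1/5}\ \le\ \inf_f e_n(f)\ \le\ C_K\,n^{-2/5}(\log n)^2.\tag{b}$$

The upper bound in (a) goes back to Auer et al. (1995). The closest earlier result is due to Dani and Hayes (2006, Theorem 1.2), who prove a lower bound of order $n^{-1/3}$ for the exponential weight algorithm, whatever its two constant parameters. Part (a) extends this to all stationary rules. To our knowledge both inequalities in (b) are new.

**Remark**

The criterion $e_n$ concerns the realized regret, as do Sorin's definitions of consistency. His Proposition 5.2 bounds the regret computed with $\hat X$ in place of $X$. For the expectation of that quantity, component by component, the order $n^{-1/2}$ is available (Auer et al., 2002).

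The exponents can be explained as follows. Suppose that the total regret is at most $R$. A component that trails by $D$ can be played only with frequency about $R/D$, so its estimate acquires an error of order $\sqrt{nD/R}$. The predictor has to cover this error with what he earns while the component catches up. A stationary rule earns $O(R)$, and $D\approx n$ gives $R\approx n^{2/3}$. With a clock he can earn about $D^2/n$ in addition, and no more. The critical case is then $D\approx\sqrt{nR}$, which gives $R\approx n^{3/5}$.

Section 2 recalls the basic estimates for exponential weights. Section 3 constructs a rule with exponent $2/5$. Section 4 bounds the exploration performed by an arbitrary rule, and Section 5 deduces the two lower bounds. Section 6 contains comparisons with other procedures.

## 2. Exponential weights with exploration

**Notation**

Given $\eta>0$, let

$$\Phi(z)=\frac1\eta\log\sum_ke^{\eta z^k},\qquad \pi(z)=\nabla\Phi(z),\qquad d^k(z)=\Phi(z)-z^k\ge0 .$$

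Thus $\pi^k=e^{-\eta d^k}$. Let $Y_m=\sum_{\ell\le m}x_\ell$ and $Q^k=\sum_{m\le n}1/p_m^k$. When a single stage is considered we drop its index, and $E_*$ denotes expectation given the past and the current vector $X$.

We consider strategies of the form

$$p_m=\Big(1-\sum_kq_m^k\Big)\pi(Z_{m-1})+q_m,\tag{1}$$

where the exploration vector $q_m$ depends on the past. The following estimates are standard.

**Lemma 2.1.** *Assume $\eta\le q_m^k\le1/(2K)$.*

*(i) The increment $\delta=\Phi(Z_m)-\Phi(Z_{m-1})$ satisfies $\delta\le\min\{4,\hat X^{k_m}\}$ and*

$$\langle\pi,\hat X\rangle\le\delta\le\langle\pi,\hat X\rangle+\eta\sum_k\pi^k(\hat X^k)^2,\qquad E_*\sum_k\pi^k(\hat X^k)^2\le2K.$$

*(ii) There is a random variable $\Theta\ge0$, with $E\Theta\le\eta^{-1}\log(K+1)$, such that for all $k$*

$$\rho_n^k\le\Theta+\big(\eta Q^k-d^k(Z_n)\big)+\big(\Phi(Z_n)-Y_n\big).$$

**Proof**

(i) The lower bound on $\delta$ is convexity. The quadratic upper bound follows from $\eta\hat X^k\le1$ and from $e^t\le1+t+t^2$ for $t\le1$. Since $\pi\le2p$, we get $\delta\le4$ and the bound $2K$. The partial derivatives of $\Phi$ are at most 1, so $\delta\le\hat X^{k_m}$.

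(ii) Let $U^k=\sum_{m\le n}(X_m^k-\hat X_m^k)-\eta Q^k$. The variable $X^k-\hat X^k$ is at most 1, is centered, and has conditional variance at most $1/p^k$. Hence $Ee^{\eta U^k}\le1$. Take $\Theta=\max_k(U^k)^+$ and apply Jensen's inequality. ∎

**Proposition 2.1.** *For $n\ge(2K)^3$, the stationary rule (1) with $\eta=n^{-2/3}$ and $q^k=\gamma=n^{-1/3}$ satisfies $e_n\le C_Kn^{-1/3}$.*

**Proof**

We have $x=\langle p,\hat X\rangle\ge(1-K\gamma)\langle\pi,\hat X\rangle$, so that $E_*(\delta-x)^+\le K\gamma+2K\eta$. Also $Q^k\le n/\gamma$. By Lemma 2.1,

$$ne_n\le2\eta^{-1}\log(K+1)+\eta n/\gamma+(K\gamma+2K\eta)n.\qquad∎$$

## 3. A moving exploration profile

In this section $n$ is large with respect to $K$. Put

$$N=n^{1/5},\qquad\eta=N^{-3},\qquad A=4K,\qquad B=400A,$$

$$w_j=BN^4+jN^2,\qquad\alpha_j=\frac{w_j}{200\,n}\qquad(j=0,1,\dots).$$

Define a sawtooth function $h$ and a set $H$ of *holes* by

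$$h(y)=\begin{cases}N&\text{if }y<w_0,\\ A+\alpha_j(y-w_j)&\text{if }w_j\le y<w_{j+1},\end{cases}\qquad H=\bigcup_j\,[w_j,w_j+2A).$$

**Definition**

Let $s_m=1+m/n$ and $y_m^k=s_m\,d^k(Z_m)$. The rule $f^*$ is given by (1) with

$$q_{m+1}^k=\begin{cases}s_m/h(y_m^k)&\text{if }y_m^k\notin H,\\ 4/N^2&\text{if }y_m^k\in H.\end{cases}$$

A component that catches up has to cross the points $w_j$. It can do so only from a hole, where it is seldom played. Meanwhile the growth of $s_m$ keeps pushing it out of the hole, and each time it comes back the predictor receives a payoff.

**Theorem 3.1.** *For $n$ large with respect to $K$, $e_n(f^*)\le C_Kn^{-2/5}(\log n)^2$.*

We first check that Lemma 2.1 applies. Since $h\ge A$, we have $q^k\le1/(2K)$. For $y\le10n$ the slope of $h$ is at most $1/20$ and $h(y)\le N^2/4$, so that $q^k\ge4/N^2\ge\eta$. By induction on $m$, $\Phi(Z_m)\le N^3\log K+4m\le5n$ and $y_m^k\le10n$.

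For $y\le 10n$ let

$$\Gamma(y)=\int_y^{10n}\frac{dt}{h(t)},\qquad\nu(y)=\#\{j:w_j\le y\}.$$

**Lemma 3.1.** *Fix a stage and a component $k$. Let $y,y'$ be the values of $y^k$ before and after this stage. Let $\Delta\Gamma=\Gamma(y')-\Gamma(y)$ and $\mu=\langle\pi,X\rangle$. Then*

$$E_*\Delta\Gamma\le q^k(X^k-\mu)+\eta-\frac7N\mathbf 1_{\{y\in H\}}.\tag{2}$$

*If $y\in H$ and $k$ is played, then $\nu(y')\ge\nu(y)-1$ and $|\Delta\Gamma|\le N$. In all other cases $\nu(y')\ge\nu(y)$ and $|\Delta\Gamma|\le2$.*

**Proof**

Let $s\in[1,2]$ be the current factor and $d'\in[0,5n]$ the new value of $d^k$. Then

$$y'=y+s(\delta-\hat X^k)+d'/n.\tag{3}$$

In particular $y'\le y+13$, so $\Delta\Gamma\ge-2$. If $k$ is not played, then $y'\ge y$.

Suppose first that $y<w_0$. We have $h=N$ to the left of $y$, and $h\le N$ on $[y,y+13]$. Hence (3) gives $\Delta\Gamma\le q^k(\hat X^k-\delta)\le1$. Since $E_*\delta\ge\mu$ and $\nu(y)=0$, all the assertions follow.

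Suppose now that $w_j\le y<w_{j+1}$. Write $\alpha=\alpha_j$, $g=s/h(y)$ and $v=y/n$. Then

$$\alpha\le v/200\le1/20,\qquad\pi^k\le e^{-BN/2}\le\eta,\qquad p^k\le1/2 .$$

On $[y,y+13]$ we have $h\le h(y)+26\alpha\le(1+4\alpha)h(y)$, because $\alpha_{j+1}\le2\alpha$ and $h\ge8$. If $k$ is not played, then $d'\ge y/2$, so $y'-y\ge s\delta+v/2$. Moreover

$$E_*[\delta;\ k\text{ not played}]\ge\sum_{i\ne k}\pi^iX^i\ge\mu-\eta .$$

It follows that

$$E_*[\Delta\Gamma;\ k\text{ not played}]\le-(1-4\alpha)\Big(g(\mu-\eta)+\frac{gv}8\Big)\le-g\mu+\eta-\frac{gv}{16}.\tag{4}$$

If $k$ is played, then $y'\ge y-s\hat X^k$. There are two cases.

*Case $y\notin H$.* Here $q^k=g$ and $s\hat X^k\le h(y)$. Since $(1-\alpha)(y-w_j)\ge A$, we have $y-h(y)\ge w_j$, so $\nu$ does not decrease. On $[y-h(y),y]$ we have $h\ge(1-\alpha)h(y)$. Therefore $\Delta\Gamma\le(1+2\alpha)g\hat X^k\le2$. The contribution to the expectation is at most $gX^k+gv/100$. Adding (4) gives (2).

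*Case $y\in H$.* Here $s\hat X^k\le N^2/2$, so $\nu$ decreases by at most one. On $[w_j-N^2/2,w_j)$ we have $h\ge N$, since $\alpha_0N^2/2=AN$. Therefore $\Delta\Gamma\le2+N/2\le N$. As $p^k\le5/N^2$, the contribution to the expectation is at most $5/N$. On the other hand $g\ge1/(2A)\ge q^k$ and $v\ge B/N$, so that $gv/16\ge12/N$. Adding (4) gives (2) again. ∎

**Proof of Theorem 3.1**

Let $L_m$ be the number of pairs $(\ell,k)$ with $\ell\le m$ and $y_{\ell-1}^k\in H$. Let $P_m$ be the number of those pairs for which $k_\ell=k$.

We first bound $Q^k$. By Lemma 3.1, $\nu(y_m^k)\le\nu(y_n^k)+P_n$ for all $m$. In a hole, $1/p^k\le N^2$. Outside the holes,

$$1/p^k\le h(y)\le(B+1)N+\nu(y)/N .$$

Since $\eta n=N^2$, we obtain

$$\eta Q^k\le(B+1)N^3+N\nu(y_n^k)+NP_n+L_n/N .$$

Now $w_j\ge(j+1)N^2$, so that $N\nu(y_n^k)\le y_n^k/N\le d^k(Z_n)$. As $\Gamma\ge0$, Lemma 2.1(ii) gives

$$\max_k\rho_n^k\le\Theta+(B+1)N^3+\Psi_n,\tag{5}$$

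where

$$\Psi_m=\Phi(Z_m)-Y_m+\sum_k\Gamma(y_m^k)+NP_m+L_m/N .$$

We next bound $\Psi_n$. At each stage $E_*\delta\le\mu+2K\eta$ and $E_*x=\mu+\sum_kq^k(X^k-\mu)$. Each component in a hole adds at most $6/N$ to the expected increment of $NP_m+L_m/N$. By (2), the expected increment of $\Psi$ is thus at most $3K\eta$.

The increment of $\Psi$ is bounded in absolute value by $C_K$, except when a component in a hole is played. That event has conditional probability at most $5K/N^2$, and the bound is then $C_K+2N$. So the conditional variances are bounded by a constant depending on $K$, and

$$E\Psi_n^+\le\Psi_0+3K\eta n+C_K\sqrt n .$$

Finally, using $1/\alpha_j\le200N^3/(j+1)$,

$$\Psi_0\le N^3\log K+K\Big(BN^3+\sum_{j:\,w_j\le10n}\frac{\log n}{\alpha_j}\Big)\le C_KN^3(\log n)^2 .$$

The result follows from (5), since $N^3=n^{3/5}$. ∎

## 4. Arbitrary rules: exploration of a trailing component

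Fix any rule $f$ and let

$$R=ne_n(f)+\sqrt n,\qquad T=\lfloor n/100\rfloor .$$

To prove the lower bounds we may assume that $R\le n^{2/3}$ and that $n$ exceeds a large absolute constant. From now on $c$ and $C$ denote positive absolute constants, which may change from line to line.

Only components 1 and 2 will receive nonzero payoffs, and the state will stay in $\mathbb N^2$. We write it $(a,b)$. We write $p,q$ for the current probabilities of these two components, so $p+q\le1$.

**Definition**

To *offer* an integer $\ell\in[0,1/p^k]$ to component $k$ is to set $X^k=\ell p^k$. If $k$ is then played, its coordinate jumps by $\ell$ and the predictor receives at most $\min\{\ell,1\}$.

The *full offer* is $\ell=\lfloor1/p^k\rfloor$. It gives $X^k>1/2$.

To pay $k$ *at rate* $r\in[0,1/2]$ is to make the full offer with probability $r/(p^k\lfloor1/p^k\rfloor)$, and to offer 0 otherwise. Then both $X^k$ and the increment of the coordinate have conditional mean $r$.

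Payoffs that are not specified are 0. In particular one can wait without changing the state.

Let $V_k(m,z)\ge0$ be the supremum, over all processes, of the expected regret with respect to $k$ accumulated on the stages $m+1,\dots,n$, starting from $Z_m=z$. The rule depends on the past only through the state. Hence, for any process with finitely many outcomes that starts from $Z_m=z$, and any $m'\in[m,n]$,

$$E\big[\rho_{m'}^k-\rho_m^k+V_k(m',Z_{m'})\big]\le V_k(m,z).\tag{6}$$

Also $V_k(0,0)\le R$.

The first lemma moves a coordinate to a prescribed value.

**Lemma 4.1.** *Let $k\in\{1,2\}$, and let $d\ge0$ and $t\ge1$ be integers with $4(V_k(m,z)+d)\le t\le n-m$. Starting from $Z_m=z$, there are offers to $k$ on $t$ stages such that the predictor receives at most $d$, and coordinate $k$ increases by exactly $d$ with probability at least $1/2$.*

**Proof**

At each stage offer the smaller of $\lfloor1/p^k\rfloor$ and the remaining distance. Compare this with the process that makes full offers until the increase is at least $d$, for at most $t$ stages. The two can be coupled so that they visit the same states until they reach their goals, which they do at the same stage.

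Let $\tau\le t$ be the number of stages used. In the second process the predictor also receives at most $d$, because the last jump pays him at most 1. Hence $E\tau/2-d\le V_k(m,z)$. The probability of failure is at most $E\tau/t\le1/2$. ∎

The second lemma finds, on each line $b=j$, a state close to the diagonal at which $V_1$ is small.

**Lemma 4.2.** *For each integer $j\in[0,4T]$ there is an integer $i\ge0$ with $|i-j|\le32R$ and $V_1(18T,(i,j))\le64R$.*

**Proof**

Use the following process on the first $16T$ stages, and stop paying as soon as $b\ge j-16R$. If $p,q\ge1/4$, the stage is *balanced* and both components are paid at rate $1/2$. Otherwise the stage is *unbalanced* and only the less probable of the two is paid, at rate $1/2$.

Let $J$ be the number of unbalanced stages, and $U$ the total increase of $a+b$ on these stages. The expected increment of $\rho^1+\rho^2$ is nonnegative at a balanced stage and at least $1/4$ at an unbalanced one. By (6),

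$$EJ\le8R,\qquad EU\le4R,\qquad E(V_1+V_2)(16T,Z_{16T})\le2R .$$

Let $\xi_a,\xi_b$ be the sums of $\Delta a-1/2$ and $\Delta b-1/2$ over the balanced stages. The jumps at these stages are at most 4, so $E\xi_a^2$ and $E\xi_b^2$ are at most $32T\le R^2$. Thus there is an outcome on which

$$J+U+|\xi_a|+|\xi_b|+(V_1+V_2)(16T,Z_{16T})\le16R .$$

On this outcome the threshold is reached, since otherwise $b\ge8T-16R\ge j$. All jumps are at most $16R$. So the final state satisfies $0\le j-b\le16R$ and $|a-b|\le16R$.

From this state apply Lemma 4.1 with $k=2$, $d=j-b$ and $t=2T$. By (6),

$$-16R+\tfrac12V_1(18T,(a,j))\le16R .$$

Take $i=a$. ∎

We can now bound the probabilities of component 2 along any line on which it trails.

**Proposition 4.1.** *Let $j\in[0,4T]$, $i_1\in[j,j+T/4]$ and $i_2\ge i_1$ be integers. Let $m_{i_1}<\dots<m_{i_2}$ be stages in $(20T,n]$ with consecutive differences at least 2. Then*

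$$\sum_{i=i_1}^{i_2}f^2_{m_i}(i,j)\le CR .$$

**Proof**

Let $(i_0,j)$ be given by Lemma 4.2. If $i_0>i_1$, discard the terms with $i<i_0$, of which there are at most $32R$. If $i_0<i_1$, add stages $m_{i_0},\dots,m_{i_1-1}$ in $(18T,20T)$ with differences at least 2. We may thus assume that the sum starts at $i_0$.

Start from $Z_{18T}=(i_0,j)$ and put $m_{i_2+1}=m_{i_2}+1$. A stage in $[m_i,m_{i+1})$ is *active* if $a\le i$. At active stages make the full offer to component 1. Let $\Sigma$ be the sum of $1-p$ over these stages. Each of them produces an expected regret of at least $(1-p)/2$ with respect to component 1, so $E\Sigma\le128R$.

Consider the value of $a$ just before stage $m_i$.

If $a=i$, this stage is active and $f^2_{m_i}(i,j)\le1-p$. These terms add up to at most $\Sigma$.

If $a>i$, a jump has skipped the value $i$. At an active stage the expected number of skipped values is $p(\lfloor1/p\rfloor-1)\le1-p$. So the expected number of such indices is at most $E\Sigma$.

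If $a<i$, call $i$ *late*. The index $i_0$ is not late. Let $i+1,\dots,i+\ell$ be a maximal run of late indices. The interval $[m_i,m_{i+\ell})$ has at least $2\ell$ stages, all active, and fewer than $\ell$ jumps. Hence the number of late indices is at most the number of active stages at which component 1 is not played. The latter has expectation $E\Sigma$.

Each term is at most 1, so the sum is at most $3E\Sigma$. ∎

## 5. Lower bounds

Fix an integer $D$ with $\sqrt n\le D\le T/20$. The process has two phases. The first creates an estimation error while component 2 trails by about $D$. The second turns this error into regret.

### 5.1 Creating an error

We use the following inequality of Burkholder (1973, Theorem 3.1). If $M_0=0,M_1,\dots,M_T$ is a martingale and $[M]=\sum_m(M_m-M_{m-1})^2$, then

$$\sigma\,P([M]\ge\sigma^2)\le3E|M_T|\qquad\text{for all }\sigma>0.\tag{7}$$

With $Z_T=(a,b)$, define

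$$\Lambda=\rho_T^2+a-b,\qquad\mathcal G=\{a\le3T,\ \ a-b\le4D,\ \ V_1(T,Z_T)\le D\}.$$

**Proposition 5.1.** *There is a process on the first $T$ stages for which*

$$E[\Lambda^+\mathbf 1_{\mathcal G}]\ge c\sqrt{nD/R}-CR .$$

**Proof**

Pay component 1 at rate $1/2$. If $p\ge1/2$, the stage is *regular* and component 2 is paid at rate $1/2-D/T$. Otherwise the stage is *exceptional* and component 2 is not paid. Let $M$ be the martingale obtained by summing $\Delta a-\Delta b-D/T$ over the regular stages. Stop the process as soon as $M\ge D$. Then $M_T\le D+2$.

Let $J$ be the number of exceptional stages, $U$ the increase of $a$ on these stages, and $I$ the number of jumps of $b$. The expected increment of $\rho^1$ is at least $1/4$ at an exceptional stage, and at least $qD/T$ at a regular one. By (6),

$$EJ\le4R,\qquad EU\le2R,\qquad EI\le RT/D,\qquad EV_1(T,Z_T)\le R.\tag{8}$$

Let $\zeta$ be the sum of $\Delta a-1/2$ over the regular stages, so that $E\zeta^2\le T$. With probability at least $1/2$,

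$$J\le T/2,\qquad|\zeta|\le T/20,\qquad I\le4RT/D .$$

Suppose that these inequalities hold and that $M_T<D$. Then the process was not stopped, and $a$ has increased by at least $T/5$ on the regular stages. Hence $b\ge T/5-2D\ge T/10$. At each jump of $b$ we have $|\Delta M|\ge\Delta b$. By the Cauchy–Schwarz inequality,

$$[M]\ge\frac{b^2}I\ge\sigma^2,\qquad\text{where }\ \sigma=\sqrt{\frac{TD}{400R}}\le D .$$

Using (7) and $E|M_T|=2EM_T^+$, we obtain

$$\tfrac12\le P(M_T\ge\sigma)+P([M]\ge\sigma^2)\le8EM_T^+/\sigma .$$

It remains to pass from $M_T$ to $\Lambda$. If $T'$ is the number of regular stages, then

$$a-b=M_T+U+DT'/T,\qquad a\le2T+U .$$

So $\mathcal G$ holds whenever $U\le D$ and $V_1(T,Z_T)\le D$. By (8) it fails with probability at most $3R/D$.

The expected increment of $\rho^2$ is at least $-D/T$ at a regular stage and at least $-1/4$ at an exceptional one. Therefore $\Lambda\ge M_T-J/4-|\xi|$, where $\xi$ is the martingale part of $\rho^2_T$ and $E|\xi|\le\sqrt n\le R$. Consequently

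$$E[\Lambda^+\mathbf 1_{\mathcal G}]\ge\frac\sigma{16}-(D+2)\frac{3R}D-2R.\qquad∎$$

### 5.2 Catching up

Let $\kappa=R$ if $f$ is stationary, and $\kappa=R+D^2(\log n)/n$ otherwise.

**Proposition 5.2.** *After any history of the first phase on which $\mathcal G$ holds and $\Lambda>0$, there is a continuation with*

$$E(\rho_n^2)^+\ge\Lambda/4-C\kappa .$$

**Proof**

Let $(a,b)$ be the state at the end of the first phase. If $a\le b$, then $\rho_T^2\ge\Lambda$ and it suffices to wait. Assume that $a>b$.

*Choice of a line.* Let $\omega=\lfloor5T/D\rfloor\ge100$. Divide the stages after $20T$ into consecutive periods of length $2\omega$, numbered from 0. For $a\le i<a+D$ and $b\le j\le i+D$, attach to the state $(i,j)$ the period with number $(i-a)+(j-b)$. This number is at most $7D$, so the period ends by stage $n$. Let $\bar q(i,j)$ be the maximum of $f_m^2(i,j)$ over this period.

For each $j\in[b,a+D)$ we have

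$$\sum_{\max\{a,j\}\le i<a+D}\bar q(i,j)\le CR .$$

To see this, apply Proposition 4.1 twice. For the indices $i$ of one parity take a maximizing stage, and for the others take the middle of the period.

There are at most $5D$ values of $j$ and exactly $D$ values of $i$. Exchanging the order of summation, we find $i\in[a,a+D)$ with

$$\sum_{j=b}^i\bar q(i,j)\le CR.\tag{9}$$

Use Lemma 4.1, with $k=1$ and $t=8D$, to move to $(i,b)$, and wait until stage $20T$. This succeeds with probability at least $1/2$. In that case $\rho_{20T}^2\ge\Lambda-G$, where $G=i-b\le5D$. We condition on success from now on.

*Reduction.* Only component 2 will be paid. Counting from stage $20T$, let $S$ be the sum of its payoffs, $\beta$ the increase of its coordinate, and $W$ the amount received by the predictor. Stop as soon as $\beta\ge G$ or $S\ge2G$. In either case

$$(S-G+\Lambda)^+\ge\tfrac12(S-\beta+\Lambda).$$

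If neither occurs, the right side is at most $n$. Moreover $E(S-\beta)=0$ and $\rho_n^2\ge\Lambda-G+S-W$. It is therefore enough to find offers such that

$$P(\text{the stopping condition is met})\ge1-1/n,\qquad EW\le C\kappa.\tag{10}$$

Indeed, (10) gives $E(\rho_n^2)^+\ge\Lambda/2-C\kappa$ conditionally on success.

*Stationary rules.* Write $q(j)=f^2(i,j)$. When the second coordinate is $j<i$, let $r=1/q(j)$. If $r>i-j$, make the full offer; a jump then gives $\beta\ge G$. Otherwise offer an integer $\ell\in[r/2,r]$ such that

$$q(j+\ell)\le\tfrac12q(j)\,e^{6F_\ell},\qquad\text{where }F_\ell=q(j+1)+\dots+q(j+\ell).\tag{11}$$

Such an integer exists. The interval $[r/2,r]$ contains at least $r/3$ integers, and if (11) failed for all of them we would have

$$\frac16<\sum_\ell q(j+\ell)e^{-6F_\ell}\le\int_0^\infty e^{-6t}\,dt=\frac16 .$$

Each offer adds at least $1/2$ to $S$, so the process stops within $4G$ stages.

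Suppose that $I\ge1$ jumps of type (11) occur. The last one starts from a point where $q\ge1/n$. Multiply the inequalities (11) for the preceding ones, whose sums $F_\ell$ run over disjoint intervals. By (9), we get $1/n\le2^{-(I-1)}e^{CR}$. Hence $W\le I+1\le CR$, which proves (10).

*General rules.* Let $\theta=4(\log n)/\omega$. A stage in the period of $(i,j)$ is *active* if the process has not stopped and the second coordinate is at most $j$. At an active stage offer 1 if $q\ge\theta$. If $q<\theta$, make the full offer and call the stage *low*.

Each low stage adds more than $1/2$ to $S$. So there are at most $4G\le20D$ low stages, and they contribute at most $20D\theta$ to $EW$.

Call $j$ *late* if, when the period of $(i,j)$ begins, the process has not stopped and the second coordinate is less than $j$. A jump from $j$ at a stage that is not low pays the predictor at most $\bar q(i,j)$ if it occurs in the period of $(i,j)$. It cannot occur earlier. If it occurs later, it pays at most 1 and $j+1$ is late. By (9),

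$$EW\le20D\theta+CR+E\,\#\{\text{late indices}\}.\tag{12}$$

Split each period into two halves of length $\omega$. Say that a half *fails* if all its stages are active and no jump occurs in it. The index $b$ is not late. If $j+1,\dots,j+\ell$ is a maximal run of late indices, the $2\ell$ halves attached to $j,\dots,j+\ell-1$ are entirely active and contain fewer than $\ell$ jumps. Hence there are no more late indices than failed halves.

At most $40D/\omega$ halves contain $\omega/2$ or more low stages. As long as no jump occurs within a half, the values of $q$ are determined by the state at its beginning. So the conditional probability that a given half fails with fewer than $\omega/2$ low stages is at most $e^{-\theta\omega/2}=n^{-2}$.

Thus, with probability at least $1-1/n$, there are at most $40D/\omega<D$ late indices. The stopping condition is then met, since otherwise $i,\dots,i+D$ would all be late. Finally (12) gives

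$$EW\le CR+CD(\log n)/\omega\le C\kappa,$$

which proves (10). ∎

**Proof of Theorem 1.1**

The upper bounds are Proposition 2.1 and Theorem 3.1. Propositions 5.1 and 5.2 give a process with

$$R\ge E(\rho_n^2)^+\ge c\sqrt{nD/R}-C\kappa .$$

Hence $\sqrt{nD/R}\le C\kappa$.

For a stationary rule take $D=\lfloor T/20\rfloor$. Then $R\ge cn^{2/3}$.

For an arbitrary rule take $D=\lceil\sqrt{nR/\log n}\,\rceil$, which lies in the required range. Then $\kappa\le CR$, so $R^3\ge cnD$. This gives $R\ge cn^{3/5}(\log n)^{-1/5}$.

Since $ne_n(f)=R-\sqrt n$, both lower bounds follow. ∎

## 6. Comments

The order $n^{-1/2}$, possibly with logarithmic factors, is achieved by procedures that use other state variables. Auer et al. (2002), Audibert and Bubeck (2010) and Neu (2015) bias the estimates. Dani and Hayes (2006) keep an additional account for each component. Lee et al. (2020) use unbiased estimates, with parameters that record how small the probabilities have been. Theorem 1.1(b) shows that some departure from the state $(m,Z_m)$ is necessary.

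The idea of paying for the variance of the estimates with negative regret is that of Dani and Hayes. In Section 3 no separate account is kept. The number $\nu(y^k)$ of holes that component $k$ still has to cross plays this role, and the clock makes each crossing profitable for the predictor. The resulting rule is not monotone: a better estimate can lower the probability of a component.

Pogodin and Lattimore (2019) show that the regret has quadratic variance for a class of regularized leaders with constant parameters, run on estimated losses. Under full information, Gofer and Mansour (2016) and Guzmán, Mehta and Mortazavi (2021) bound the negative regret that a regularized leader can accumulate. Proposition 5.2 is a statement of the latter kind for rules that need not derive from any potential. Convexity is replaced by the exchange of summations leading to (9), as in the classical length–area method.

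Under full information, a stationary function of the sum, tuned to the horizon, already achieves the order $n^{-1/2}$. Time dependence serves there to remove the knowledge of the horizon, see Kwon and Mertikopoulos (2017). Under partial information it changes the exponent even when the horizon is known.

We have not determined the logarithmic factor in (b) or the dependence on $K$, and the rule $f^*$ depends on $n$. Our statements concern the payoff estimate $\hat X$ of Section 1; we make no claim for estimates based on losses.
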